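\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On the Sharp Continuity of Graph Power Spectra\\ in Local Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power spectral distribution of a graph signal determines the output energy of every graph filter.
Roddenberry, Gama, Baraniuk and Segarra proved that, for bounded degrees and bounded signals, it converges whenever the distributions of rooted balls do.
We prove a sharp quantitative form of this theorem.
If two signals bounded by one have $K$-ball distributions at total variation distance $\delta$, then their power spectral distributions, as functions of angular frequency, are within $\pi/(K+1)+\pi\delta$ in $L^1$.
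Both constants are best possible, and the bound remains true when $\delta$ is $\sqrt{10}$ times the Wasserstein distance.
The proof rests on an exact identity, which writes the quadratic form of any polynomial filter as a sum of local terms bounded by its frequency response.
We also determine how far the degree bound in the convergence theorem can be relaxed.
The exact condition is stochastic completeness of the local limit: a bounded average degree suffices, and no lower moment does.
\end{abstract}

\section{Introduction}

A graph filter is often designed on one graph and then used on another, with a different set of nodes.
Its performance is governed by the way the energy of the signal is spread over the graph frequencies, so it is important to know when two graph signals have similar power spectra.
Roddenberry, Gama, Baraniuk and Segarra~\cite{RGBS} approached this question through the distribution of the $K$-hop neighborhood of a random node, in the spirit of~\cite{BS}.
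They showed that, for bounded degrees and bounded signals, convergence of these distributions for every $K$ implies weak convergence of the power spectra~\cite[Theorem~1]{RGBS}.
That result has no rate.
Their transferability bound~\cite[Theorem~2]{RGBS} applies to each spectral moment, but its constant can grow exponentially with $K$, even for responses bounded by one.

More is known about the distribution of eigenvalues, where no signal is present.
For the adjacency matrix it converges under local convergence with no assumption on the degrees~\cite{Bordenave}.
Matching $K$ moments determines a distribution on an interval up to $O(1/K)$~\cite{KV}, a fact applied to graph spectra in~\cite{CKSV,JMSS} and made robust to errors in the Chebyshev moments in~\cite{MMRS}.
For eigenvalues such errors are easy to control, because the moments are averages of diagonal entries $[p(S)]_{vv}$, which are bounded by $\sup|p|$.
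For a signal $x$, the corresponding terms $x_v[p(S)x]_v$ obey no such bound.
The stability estimates for spectra of signals in~\cite{YY} and~\cite{BV} require, respectively, a common node set and an invariant coupling on a fixed transitive graph.

In this work, we remove this obstacle by dividing the energy among the nodes in a different way.
After fixing notation in Section~\ref{sec:gsp}, we make the following contributions:
\begin{enumerate}
\item We write $\langle x,p(S)x\rangle$, for $p$ of degree at most $K$, as $\sum_v x_v^2h_v$, where $h_v$ lies in the range of $p$ and depends only on the $K$-ball at $v$ (Section~\ref{sec:local}).
\item We deduce a bound on the distance between power spectra that is linear in the distance between ball distributions, with absolute constants, and we show that it is sharp (Section~\ref{sec:psd}).
\item We obtain transferability bounds for spectral summaries whose constants depend only on the size of the frequency response (Section~\ref{sec:transfer}).
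\item We replace the degree bound in~\cite[Theorems~1 and~3]{RGBS} by a necessary and sufficient condition on the limit graph (Section~\ref{sec:limit}).
\end{enumerate}

\section{Graph Signal Processing}\label{sec:gsp}

Let $G=(V,E,w)$ be an undirected graph on $n$ nodes, with no loops and with edge weights $w\ge0$.
It is unweighted if $w\equiv1$.
Write $\deg(v)=\sum_u w(v,u)$, and let $L$ be the Laplacian, $[Lx]_v=\sum_u w(v,u)(x_v-x_u)$, acting on signals $x:V\to\R$.

To treat two common shift operators together, give each node a \emph{capacity} $c(v)>0$ with $c(v)\ge\deg(v)$, and put
\[
 S=C^{-1/2}LC^{-1/2},\qquad C=\operatorname{diag}(c).
\]
The spectrum of $S$ lies in $[0,2]$.
If the degrees are at most $D$, the choice $c\equiv D$ gives $S=L/D$, which is the setting of~\cite{RGBS} up to scale.
The choice $c=\deg$ gives the normalized Laplacian and needs no upper bound on the degrees.

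Given an orthonormal eigenbasis $(u_i)$ of $S$ with eigenvalues $\lambda_i$, the \emph{power spectral distribution} of $x$ is
\[
 P_x(\lambda)=\frac1n\sum_{i:\lambda_i\le\lambda}\langle x,u_i\rangle^2,
 \qquad\text{so that}\qquad
 \int f\dd P_x=\frac1n\langle x,f(S)x\rangle .
\]
We call $\theta\in[0,\pi]$ the \emph{angular frequency} of $\lambda=1-\cos\theta$.
For the normalized Laplacian of a cycle it is the usual discrete-time frequency.
Signals $x$ and $y$, possibly on different graphs, are compared through
\[
 \Delta(f)=\int f\dd P_x-\int f\dd P_y,\qquad
 \rho(P_x,P_y)=\int_0^\pi\big|P_x(1-\cos\theta)-P_y(1-\cos\theta)\big|\dd\theta .
\]
When both distributions have mass one, $\rho$ is their $1$-Wasserstein distance in the variable $\theta$.

\section{A Local Decomposition of Energy}\label{sec:local}

The rooted $K$-ball $\Sigma_K(r)$ is the subgraph induced by the nodes within $K$ hops of $r$, with root $r$ and with the restrictions of $w$, $c$ and $x$.
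Let $\Omega_K$ be the space of such balls up to isomorphism.
As in~\cite{RGBS}, the \emph{$K$-ball distribution} of $(G,x)$ is the law of $\Sigma_K(r)$ for a uniformly random node $r$.
Our quantitative bounds come from the following identity.

\begin{theorem}\label{thm:energy}
Let $K\ge1$, and let $p$ be a real polynomial of degree at most $K$ with $\alpha\le p\le\beta$ on $[0,2]$.
There is a Borel function $h:\Omega_K\to[\alpha,\beta]$, depending only on $p$ and $K$, such that for every graph, every choice of capacities and every signal,
\begin{equation}\label{eq:energy}
 \langle x,p(S)x\rangle=\sum_{v\in V}x_v^2\,h(\Sigma_K(v)).
\end{equation}
\end{theorem}

Theorem~\ref{thm:energy} is proved in Appendix~\ref{app:energy}.
The function $h$ depends nonlinearly on the signal.
For example, if $p(\lambda)=\lambda$ and $S=L/D$ on an unweighted graph, one can take
\[
 h(\Sigma_1(r))=\frac1D\sum_{u\sim r}\frac{(x_r-x_u)^2}{x_r^2+x_u^2},
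\]
with $0/0=0$.
For a general $0\le p\le1$, we pass the signal through a lossless network of $K$ local stages with two output channels, the first of which receives energy $\langle x,p(S)x\rangle$.
Then $h$ is the fraction of the root's energy that ends in this channel.

The construction combines three known ideas.
The network is built on Szegedy's walk~\cite{Szegedy}.
Its stages come from the lattice factorization of lossless filters~\cite{Vaidyanathan}, which also underlies quantum signal processing~\cite{Haah}.
The device of following squared amplitudes by a Markov chain is taken from~\cite{Aaronson,AST,AMF}.
What we add is that together they give the bounded representation~\eqref{eq:energy}, with a radius no larger than the degree of $p$.

\subsection{Distances Between Ball Distributions}

For $\omega,\omega'\in\Omega_K$ with signals $x,x'$, put
\[
 d(\omega,\omega')=\min\Big\{1,\ \min_\phi\|x-x'\circ\phi\|_2\Big\},
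\]
where $\phi$ runs over the isomorphisms preserving roots, weights and capacities, and $d=1$ if there are none.
Let $W_1$ be the associated $1$-Wasserstein distance, and let $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.
Then $W_1\le\TV$.
For unweighted graphs with $c\equiv D$, $W_1$ is also at most the distance denoted $W_1(\mu,\nu;1)$ in~\cite{RGBS}.

The function $h$ need not be continuous, but Gaussian smoothing repairs this without introducing a bias.

\begin{proposition}\label{prop:lip}
Let $p$ be as in Theorem~\ref{thm:energy}, with $\alpha\le0\le\beta$.
On the $K$-balls with signals in $[-1,1]$ there is a function $g$ that is $\sqrt{10}\,(\beta-\alpha)$-Lipschitz for $d$ and satisfies $\int p\dd P_x=\E_\mu[g]$ whenever $\|x\|_\infty\le1$ and $\mu$ is the $K$-ball distribution of $(G,x)$.
\end{proposition}

The proof is given in Appendix~\ref{app:lip}.

\section{Power Spectral Density}\label{sec:psd}

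We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K\ge1$, and let $x$ and $y$ be signals with values in $[-1,1]$ on two arbitrary finite graphs with capacities.
Let $\mu,\nu$ be their $K$-ball distributions, and put
\[
 \delta_K=\min\big\{\TV(\mu,\nu),\ \sqrt{10}\,W_1(\mu,\nu)\big\}.
\]
If $p$ is a polynomial of degree at most $K$ that maps $[0,2]$ into an interval $[\alpha,\beta]$ containing $0$, then
\begin{equation}\label{eq:poly}
 |\Delta(p)|\le(\beta-\alpha)\,\delta_K .
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
 \rho(P_x,P_y)\le\frac{\pi}{K+1}+\pi\,\delta_K .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.
To compare it with~\cite{RGBS}, take unweighted graphs of degree at most $D$, and let $P^L_x$ denote the power spectral distribution with respect to $L$ itself.
Substituting $\lambda=D(1-\cos\theta)$ and using $\pi\sqrt{10}<10$ gives
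\[
 \int_0^{2D}\big|P^L_x(\lambda)-P^L_y(\lambda)\big|\dd\lambda
 \le D\Big(\frac{\pi}{K+1}+10\,W_1(\mu,\nu;1)\Big).
\]
Under the hypotheses of~\cite[Theorem~1]{RGBS}, the ball distributions are Cauchy in $W_1$.
Then~\eqref{eq:poly} gives convergence of the moments, including the total mass, and~\eqref{eq:main} gives convergence of the distributions.
So that theorem follows, with a rate.

We next show that the estimates are sharp.
Let $M^D_K(\delta)$ be the supremum of $\rho(P_x,P_y)$ over signals in $[-1,1]$ on unweighted graphs of degree at most $D$, with $c\equiv D$ and $\TV(\mu,\nu)\le\delta$.
Define $M^{\rm norm}_K(\delta)$ in the same way for the normalized Laplacian, with no degree bound.
Both are at most $\pi/(K+1)+\pi\delta$.

\begin{theorem}\label{thm:sharp}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] For even $D\ge2$ and $0\le\delta\le1$, we have $M^D_K(\delta)\ge\pi\max\{1/(2K+1),\delta\}$, with equality when $\delta=0$.
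\item[(b)] For $0<\delta\le1$, we have $M^{\rm norm}_K(\delta)\ge\pi\max\{1/(K+1),\delta\}$.
Furthermore, for the normalized Laplacian and any polynomial $p$ of degree greater than $K$, there are pairs of signals in $[-1,1]$ with $\TV(\mu,\nu)\to0$ and $\Delta(p)\not\to0$.
\item[(c)] There are integers $D_K$ such that $M^{D_K}_K\big(e^{-K^{1/7}}\big)\ge(1-o(1))\,\pi/K$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}.
Since $W_1\le\TV$, the same lower bounds hold under the constraint $W_1\le\delta$.
By (a), the order $1/K+\delta$ is correct for every fixed even $D$, and the coefficient $\pi$ of $\delta_K$ in~\eqref{eq:main} cannot be replaced by a smaller constant.
By (b), the term $\pi/(K+1)$ is exact for every $K$, and the radius in Theorem~\ref{thm:energy} cannot be reduced.
By (c), the constant in that term is also asymptotically optimal for the Laplacian, among bounds that hold for all $D$.
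Note that exactly equal ball distributions determine the spectrum about twice as accurately as nearly equal ones do.

\section{Transferability}\label{sec:transfer}

A \emph{spectral summary} is a quantity of the form $\int f\dd P_x$.
For $f$ continuous on $[0,2]$, let $\|f\|$ be its uniform norm and $e_K(f)$ its uniform distance from the polynomials of degree at most $K$.

\begin{corollary}\label{cor:transfer}
In the setting of Theorem~\ref{thm:main}, $|\Delta(f)|\le2e_K(f)+4\|f\|\,\delta_K$.
\end{corollary}

Indeed, a best approximation $p$ has $\|p\|\le2\|f\|$, so~\eqref{eq:poly} bounds $|\Delta(p)|$ by the second term.
Both spectral distributions have mass at most one, so $|\Delta(f-p)|$ is bounded by the first.

\subsection{Examples and Discussion}

\noindent\textbf{Example: Chebyshev moments.}
Let $p(\lambda)=T_K(1-\lambda)$, where $T_K$ is the Chebyshev polynomial, and let $S=L/D$.
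The bound of~\cite[Theorem~2]{RGBS} uses the Lipschitz constant of the local function $x_r[p(S)x]_r$.
In a ball of the $D$-regular tree, each of the $D(D-1)^{K-1}$ nodes $u$ at distance $K$ has $[p(S)]_{ru}=2^{K-1}D^{-K}$.
Taking the indicator of these nodes as the signal and varying $x_r$ shows that this Lipschitz constant is at least $(2-2/D)^{K-1}$, which is exponential in $K$ for $D\ge3$.
Proposition~\ref{prop:lip} represents the same summary with Lipschitz constant at most $2\sqrt{10}$.

\medskip\noindent\textbf{Example: Denoising error.}
Let $H$ be a polynomial of degree $k\ge1$.
When $H(S)$ is used to recover $x$ from additive white noise of variance $\sigma^2$, the mean squared error per node is
\[
 \int(1-H)^2\dd P_x+\frac{\sigma^2}{n}\sum_v[H(S)^2]_{vv}.
\]
Each diagonal entry lies in $[0,\|H\|^2]$ and is determined by the $2k$-ball without its signal, so it is $\|H\|^2$-Lipschitz for $d$.
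Together with~\eqref{eq:poly}, this shows that the errors for two signals in $[-1,1]$, on any two graphs, differ by at most
\[
 \big(\|1-H\|^2+\sigma^2\|H\|^2\big)\,\delta_{2k}.
\]
The radius is $2k$, where~\cite{RGBS} uses $k$.
In exchange, the constant does not involve the number of taps or the filter coefficients.

\section{In the Limit: Unbounded Degrees}\label{sec:limit}

We return to the unscaled Laplacian $L$ and ask whether convergence needs a degree bound at all.
In this section balls carry no capacities.
Following~\cite[Section~6]{RGBS}, we give the weights and signals on each fixed rooted graph their Euclidean topology.
A sequence $(G_j,x_j)$ \emph{converges locally} if, for every $K$, its $K$-ball distributions converge weakly to a probability measure.
These measures describe a random rooted, locally finite, weighted graph with a signal, called the local limit~\cite{BS,AL}.

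Let $X_t$ be the continuous-time walk that starts at the root and crosses each edge at a rate equal to its weight.
Let $\tau_K$ be the first time it is $K$ hops from the root.
The limit is \emph{stochastically complete} if $\sup_K\tau_K=\infty$ almost surely.
We say that the signals have \emph{uniformly integrable energy} if
\[
 \lim_{M\to\infty}\ \sup_j\ \frac1{n_j}\sum_{v:|x_j(v)|>M}x_j(v)^2=0 .
\]

\begin{theorem}\label{thm:limit}
Let $G_j$ be a locally convergent sequence of finite weighted graphs.
\begin{enumerate}
\item[(a)] Suppose that the limit is stochastically complete.
If $(G_j,x_j)$ converges locally and the energy is uniformly integrable, then $P^L_{x_j}$ converges weakly, to a measure determined by the local limit.
\item[(b)] Suppose that the limit is not stochastically complete.
Then there are graphs $G'_j$ with the same local limit, unweighted if the $G_j$ are, and signals $x'_j$ with values in $\{0,\pm1\}$, such that $(G'_j,x'_j)$ converges locally and $P^L_{x'_j}$ does not converge weakly.
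\item[(c)] If the average degree of $G_j$ is bounded, then the limit is stochastically complete.
For every $0<\gamma<1$, the failure in (b) occurs for unweighted graphs on which the average of $\deg^\gamma$ is bounded.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:limit} is proved in Appendix~\ref{app:limit}.
Thus the degree bound can be weakened to a first moment bound, but it cannot be dropped as it can for eigenvalue distributions.
Nor can uniform integrability be weakened to bounded energy: on growing cycles, alternate the zero signal with a single spike of height $\sqrt{n_j}$.

The first assertion of (c) is essentially due to Aldous and Lyons~\cite[Section~4]{AL}, who also observed that the walk can explode on a weighted unimodular network.
A related characterization of stochastic completeness, through heat semigroups on exhaustions of one infinite graph, appears in~\cite{KMW}.

\section{Conclusion}

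By tracing the output energy of a filter back to the nodes that supplied it, we have shown that the distribution of rooted $K$-balls determines the power spectrum up to an error $\pi/(K+1)$, and that errors in this distribution are amplified only by an absolute constant.
For the unscaled Laplacian, the only way in which the graphs can obstruct convergence is for the walk on the limit to reach infinity in finite time.

Two questions remain open.
For a fixed even $D$ and $\delta>0$, our bounds determine the coefficient of $1/K$ only up to a factor of two.
Also, the metric $d$ requires edge weights to match exactly, and a sharp bound that tolerates small changes in the weights would be useful.

\appendix

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

Constant polynomials are trivial.
Applying an affine map to $p$ and $h$, we may therefore assume that $[\alpha,\beta]=[0,1]$.

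\paragraph{Two reflections.}
Let $\mathcal A$ be the set of \emph{arcs} $(v,u)$ with $u\sim v$ or $u=v$.
Put
\[
 a(v,u)=\sqrt{w(v,u)/c(v)}\quad(u\ne v),\qquad a(v,v)=\sqrt{1-\deg(v)/c(v)},
\]
and define $J:\R^V\to\R^{\mathcal A}$ by $(Jx)(v,u)=a(v,u)x_v$.
Since $\sum_u a(v,u)^2=1$, we have $J^{\mathsf T}J=I$.
Define two symmetric orthogonal operators on $\R^{\mathcal A}$ by
\[
 R_0=2JJ^{\mathsf T}-I,\qquad (R_1\psi)(v,u)=\psi(u,v).
\]
Write $R_t=R_{t\bmod2}$ and $U=R_1R_0$.
Comparing entries gives $J^{\mathsf T}R_1J=I-S$.
As $R_0J=J$, we have $UJ=R_1J$ and $U^{-1}J=R_0R_1J=2J(I-S)-R_1J$.
Hence
\begin{equation}\label{eq:intertwine}
 \big(I-\tfrac12(U+U^{-1})\big)J=JS .
\end{equation}
Since $R_tUR_t=U^{-1}$, we also have, for all $j\in\Z$,
\begin{equation}\label{eq:reflect}
 R_tU^jJ=U^{\sigma_t(j)}J,\qquad\text{where }\sigma_t(j)=(t\bmod2)-j .
\end{equation}

\paragraph{A lossless network.}
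We regard an element of $\R^2\otimes\R^{\mathcal A}$ as a two-channel signal on the arcs.

\begin{lemma}\label{lem:lattice}
There are a unit vector $f\in\R^2$ and orthogonal projections $Q_1,\dots,Q_K$ of $\R^2$, depending only on $p$ and $K$, with the following property.
If
\[
 \psi_0=f\otimes Jx,\qquad \psi_t=\Gamma_t\psi_{t-1},\qquad
 \Gamma_t=Q_t\otimes R_t+(I-Q_t)\otimes I,
\]
then the first channel of $\psi_K$ has squared norm $\langle x,p(S)x\rangle$.
\end{lemma}

\begin{proof}
Let $I_t=\{-\lfloor t/2\rfloor,\dots,\lceil t/2\rceil\}$.
The map $\sigma_t$ reverses this interval.
Call $F(z)=\sum_{j\in I_t}f_jz^j$, with $f_j\in\R^2$, \emph{lossless of order $t$} if $\|F(z)\|=1$ for $|z|=1$.
Put $\Psi(F)=\sum_jf_j\otimes U^jJx$.

The Fej\'er--Riesz theorem~\cite[\S1.2]{Szego} states that a nonnegative cosine polynomial of degree at most $K$ equals $|q(e^{i\theta})|^2$ for a real polynomial $q$ of degree at most $K$.
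Apply it to $p(1-\cos\theta)$ and to $1-p(1-\cos\theta)$, and multiply both factors by $z^{-\lfloor K/2\rfloor}$.
This gives a lossless $F_K=(q_1,q_2)$ of order $K$ with
\[
 q_1(z^{-1})q_1(z)=p\big(1-\tfrac12(z+z^{-1})\big).
\]
The first channel of $\Psi(F_K)$ is $q_1(U)Jx$.
By~\eqref{eq:intertwine} and $U^{\mathsf T}=U^{-1}$, its squared norm is $\langle Jx,Jp(S)x\rangle=\langle x,p(S)x\rangle$.

Now let $F_t=\sum_jf_jz^j$ be lossless of order $t\ge1$, and let $j_*$ be the endpoint of $I_t$ that is not in $I_{t-1}$.
The other endpoint is $\sigma_t(j_*)$.
The coefficient of $z^t$ in $\|F_t(z)\|^2$ vanishes, so $f_{j_*}\perp f_{\sigma_t(j_*)}$.
Let $Q_t$ be the projection onto the span of $f_{j_*}$, which is zero if $f_{j_*}=0$, and set
\[
 F_{t-1}(z)=z^{t\bmod2}\,Q_tF_t(z^{-1})+(I-Q_t)F_t(z).
\]
Its $j$th coefficient is $Q_tf_{\sigma_t(j)}+(I-Q_t)f_j$, which vanishes for $j=j_*$.
The coefficients are real, so $\|Q_tF_t(z^{-1})\|=\|Q_tF_t(z)\|$ on the unit circle.
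Thus $F_{t-1}$ is lossless of order $t-1$.
By~\eqref{eq:reflect}, $\Psi(F_{t-1})=\Gamma_t\Psi(F_t)$, and $\Gamma_t^2=I$ gives $\Psi(F_t)=\Gamma_t\Psi(F_{t-1})$.
After $K$ steps we reach a constant unit vector $F_0=f$, and then $\psi_K=\Psi(F_K)$.
\end{proof}

\paragraph{Following the energy.}
The \emph{node block} of $v$ consists of all arcs $(v,u)$.
An \emph{edge block} is a set $\{(v,u),(u,v)\}$ of arcs, which is a single arc if $u=v$.
By a \emph{$t$-block} we mean a node block if $t$ is even and an edge block if $t$ is odd.
The $t$-blocks partition $\mathcal A$, and we write $b_t(e)$ for the one containing the arc $e$.
The operator $\Gamma_t$ is orthogonal and acts on each $t$-block separately.
So the energy $\mathcal E_t(b)=\sum_{e\in b}\|\psi_t(e)\|^2$ of a $t$-block satisfies
\begin{equation}\label{eq:conserve}
 \mathcal E_t(b)=\sum_{e\in b}\|\psi_{t-1}(e)\|^2\qquad(1\le t\le K).
\end{equation}
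Let $\psi_K^{(1)}$ be the first channel of $\psi_K$.
With $0/0=0$, define functions $h_t$ on the $t$-blocks by
\[
 h_K(b)=\frac{\sum_{e\in b}\psi^{(1)}_K(e)^2}{\mathcal E_K(b)},\qquad
 h_t(b)=\frac{\sum_{e\in b}\|\psi_t(e)\|^2\,h_{t+1}(b_{t+1}(e))}{\mathcal E_t(b)}\quad(0\le t<K).
\]
They take values in $[0,1]$.
By~\eqref{eq:conserve},
\[
 \sum_{b}\mathcal E_t(b)h_t(b)
 =\sum_{e\in\mathcal A}\|\psi_t(e)\|^2h_{t+1}(b_{t+1}(e))
 =\sum_{b'}\mathcal E_{t+1}(b')h_{t+1}(b'),
\]
where $b$ runs over the $t$-blocks and $b'$ over the $(t+1)$-blocks.
This sum is therefore independent of $t$.
For $t=K$ it equals $\langle x,p(S)x\rangle$ by Lemma~\ref{lem:lattice}.
For $t=0$ it equals $\sum_vx_v^2h_0(v)$, where we identify a node with its block.

\paragraph{Locality.}
It remains to check that $h_0(r)$ is determined by $\Sigma_K(r)$.
Form a bipartite graph by joining each node block to the edge blocks that it meets, and let $\ell(b)$ be the distance from the block of $r$ to $b$ in this graph.
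The node block of $v$ has $\ell=2\operatorname{dist}(r,v)$.

The recursion for $h_0(r)$ uses $h_t$ and $\psi_t$ only on $t$-blocks with $\ell\le t$.
For $t\ge1$, the restriction of $\psi_t$ to a $t$-block $b$ is computed from the coefficients $a$ on $b$ and from $\psi_{t-1}$ on $b$.
Every arc of $b$ lies in an adjacent $(t-1)$-block.
By downward induction on $t$, for $1\le t\le K$ we need $\psi_t$ only on $t$-blocks with $\ell\le2K-t$.
Hence $a$ and $\psi_0$ are needed only on the arcs of blocks with $\ell\le2K-1$.

Each such arc $(v,u)$ has an endpoint within $K-1$ hops of $r$, so both endpoints are in the ball.
If $u\ne v$, then $a(v,u)$ involves only $w(v,u)$ and $c(v)$, which the ball records.
If $u=v$, then all edges at $v$ lie in the ball, so the ball also determines $\deg(v)$.
Finally, the formulas are Borel and make no use of node labels.
We may thus define $h(\Sigma_K(r))=h_0(r)$. \qed

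\section{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

Write a ball as $(B,x)$, where $x$ is its signal and $r$ its root.
Put $\Phi_B(x)=x_r^2h(B,x)$, with $h$ from Theorem~\ref{thm:energy}.
Let $\xi$ be a signal with independent standard Gaussian entries, and define
\[
 g(B,x)=\E\,\Phi_B(x+\xi)-\E\,\Phi_B(\xi).
\]
This is invariant under isomorphisms.
On any graph, \eqref{eq:energy} gives
\[
 \sum_vg(\Sigma_K(v))=\E\langle x+\xi,p(S)(x+\xi)\rangle-\E\langle\xi,p(S)\xi\rangle=\langle x,p(S)x\rangle ,
\]
so $\E_\mu[g]=\int p\dd P_x$.

Since $\alpha\le0\le\beta$, we have $|h|\le\beta-\alpha$.
Differentiating the Gaussian density and applying Cauchy--Schwarz, we find for every unit vector $u$ and $|x_r|\le1$ that
\[
 |\partial_ug(B,x)|=\big|\E[\langle\xi,u\rangle\Phi_B(x+\xi)]\big|
 \le(\beta-\alpha)\sqrt{x_r^4+6x_r^2+3}\le\sqrt{10}\,(\beta-\alpha).
\]
This proves the Lipschitz bound for pairs with $d<1$.
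Also, $\E\,\Phi_B(x+\xi)\in[2\alpha,2\beta]$ and $\E\,\Phi_B(\xi)\in[\alpha,\beta]$.
Any two values of $g$ therefore differ by at most $3(\beta-\alpha)$, which covers pairs with $d=1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Theorem~\ref{thm:energy}, $\Delta(p)=\E_\mu[x_r^2h]-\E_\nu[x_r^2h]$, where $x_r$ is the signal value at the root.
As $x_r^2h\in[\alpha,\beta]$, we get $|\Delta(p)|\le(\beta-\alpha)\TV(\mu,\nu)$.
Proposition~\ref{prop:lip} gives $|\Delta(p)|\le\sqrt{10}\,(\beta-\alpha)W_1(\mu,\nu)$.
This proves~\eqref{eq:poly}.

For~\eqref{eq:main} we use Favard's approximation, together with a bound on its range.

\begin{lemma}\label{lem:favard}
Let $\varphi:[0,\pi]\to\R$ be $1$-Lipschitz with $\varphi(\pi)=0$, and let $N\ge2$.
There is a polynomial $p$ of degree less than $N$ such that $|\varphi(\theta)-p(1-\cos\theta)|\le\pi/(2N)$ for all $\theta$, and $p([0,2])\cup\{0\}$ lies in an interval of length $\pi$.
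\end{lemma}

\begin{proof}
Put
\[
 B(\theta)=\sum_{k\ge1}\frac{\sin k\theta}{k},\qquad
 B_N(\theta)=\sum_{k=1}^{N-1}\beta_k\sin k\theta,\qquad
 \beta_k=\frac{\pi}{2N}\cot\frac{k\pi}{2N}.
\]
Then $B(\theta)=(\pi-\theta)/2$ on $(0,2\pi)$, so $\|B\|_1=\pi^2/2$, with norms taken over a period.
The theorem of Favard and Akhiezer--Krein~\cite[Chapter~7]{DL} states that $\|B-B_N\|_1=\pi^2/(2N)$; here $B_N$ is the sine polynomial interpolating $B$ at the points $j\pi/N$, $0<j<N$.

The sequence $\beta_k$, continued by zeros for $k\ge N$, is convex.
It is therefore a nonnegative combination of the sequences $(m-k)_+$ with $2\le m\le N$.
On $(0,\pi)$ we have
\[
 \sum_{k=1}^{m-1}(m-k)\sin k\theta=\frac{m\sin\theta-\sin m\theta}{4\sin^2(\theta/2)}\ge0,
\]
so $B_N\ge0$ there.
Since $\beta_k\le1/k$, it follows that $\|B_N\|_1=4\sum_{k\text{ odd}}\beta_k/k\le\pi^2/2$.

Extend $\varphi$ to an even $2\pi$-periodic function, with mean $\bar\varphi$.
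Then $\varphi=\bar\varphi+\pi^{-1}B*\varphi'$, where $*$ is convolution over a period.
The function $\bar\varphi+\pi^{-1}B_N*\varphi'$ is an even trigonometric polynomial of degree less than $N$, so it has the form $p(1-\cos\theta)$.
It is within $\pi/(2N)$ of $\varphi$ and within $\pi/2$ of $\bar\varphi$.
Finally, $|\bar\varphi|=|\varphi(\pi)-\bar\varphi|\le\|B\|_1/\pi=\pi/2$.
\end{proof}

Let $F(\theta)=P_x(1-\cos\theta)-P_y(1-\cos\theta)$.
For a Lipschitz function $\varphi$ of the angular frequency, Fubini's theorem gives
\begin{equation}\label{eq:dual}
 \int\varphi\dd(P_x-P_y)=\varphi(\pi)F(\pi)-\int_0^\pi\varphi'(\theta)F(\theta)\dd\theta .
\end{equation}
For $\varphi(\theta)=\int_\theta^\pi\operatorname{sign}F$, the right side equals $\rho(P_x,P_y)$.
Both distributions have mass at most one, so the polynomial of Lemma~\ref{lem:favard} satisfies
\begin{equation}\label{eq:approx}
 \rho(P_x,P_y)\le\frac\pi N+|\Delta(p)| .
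\end{equation}
Take $N=K+1$, and apply~\eqref{eq:poly} with $\beta-\alpha=\pi$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{The term $\pi\delta$.}
Take disjoint copies of the complete bipartite graph $K_{D,D}$, on which the two shift operators agree.
Let $x\equiv1$.
On a rational fraction $\delta'\le\delta$ of the copies, let $y$ be $1$ on one side and $-1$ on the other, and let $y=1$ elsewhere.
Then $\TV(\mu,\nu)\le\delta'$.
A mass $\delta'$ moves from $\theta=0$ to $\theta=\pi$, so $\rho=\pi\delta'$.
Let $\delta'\to\delta$.

\paragraph{Layered cycles.}
The other examples compare periodic and antiperiodic signals, an idea related to the comparison of cycles of different lengths in~\cite{JMSS}.
Let $m\ge2$.
Take layers of nodes $V_t$, $t\in\Z/2m\Z$, and join $V_t$ to $V_{t+1}$ by a biregular bipartite graph with $N_t$ edges.
Assume that $|V_t|$ and $N_t$ have period $m$.
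We use $c=\deg$, which is the same as $c\equiv D$ if the graph is $D$-regular.
The normalized indicators $e_t$ of the layers satisfy
\[
 (I-S)e_t=a_te_{t+1}+a_{t-1}e_{t-1},\qquad
 a_t=\frac{N_t}{\sqrt{(N_{t-1}+N_t)(N_t+N_{t+1})}} .
\]
Hence the spaces $\mathcal H^\pm=\operatorname{span}\{e_t\pm e_{t+m}\}$ are invariant under $S$.

Fix a set $\Lambda$ of at most $m$ consecutive indices.
For each choice of signs $(s_t)_{t\in\Lambda}$, take one copy of the graph, carrying the signal $s_t$ on $V_t$ and $\pm s_t$ on $V_{t+m}$ for $t\in\Lambda$, and $0$ elsewhere.
This defines two signals $x^\pm$ on the union of the copies.
If $\eta$ is the fraction of nodes where they vanish, then both spectral distributions have mass $1-\eta$.
If $m-|\Lambda|\ge K$, a node with nonzero signal sees only one of the runs of layers $\Lambda$ and $\Lambda+m$ in its $K$-ball.
The signs on one run are uniformly distributed for both signals, so
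\begin{equation}\label{eq:eta}
 \TV(\mu,\nu)\le\eta\qquad\text{if }m-|\Lambda|\ge K .
\end{equation}

If $N_t$ is constant, then $a_t\equiv1/2$.
The angular frequencies then lie in $(2\pi/m)\Z$ on $\mathcal H^+$, and in $\pi/m+(2\pi/m)\Z$ on $\mathcal H^-$.
The $1$-Lipschitz function $\varphi_m(\theta)=\operatorname{dist}(\theta,(2\pi/m)\Z)$ equals $0$ on the first set and $\pi/m$ on the second.
By~\eqref{eq:dual},
\begin{equation}\label{eq:lower}
 \rho(P_{x^+},P_{x^-})\ge(1-\eta)\,\pi/m\qquad\text{if $N_t$ is constant.}
\end{equation}

\paragraph{Part (a).}
Take $m=|\Lambda|=2K+1$ and $|V_t|=D/2$, with consecutive layers completely joined.
A $K$-ball lies in $m$ consecutive layers, and these carry independent uniform signs for both signals.
Thus $\mu=\nu$, while~\eqref{eq:lower} gives $\rho\ge\pi/(2K+1)$.

Conversely, suppose $\mu=\nu$.
The value $[S^ix]_r$ is determined by the $K$-ball for $i\le K$.
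So is the product $[S^ix]_r[S^jx]_r$ for $i,j\le K$, and its mean is the moment of order $i+j$.
Hence $\Delta(p)=0$ whenever $p$ has degree at most $2K$, and~\eqref{eq:approx} with $N=2K+1$ gives $\rho\le\pi/(2K+1)$.

\paragraph{Part (b).}
Take $m\ge K+1$, $\Lambda=\{0\}$ and $N_t\equiv q^2$.
Let $V_0$ and $V_m$ have $q^2$ nodes and the other layers $q$ nodes.
Consecutive small layers are completely joined, and each node of a large layer has one neighbor in each adjacent layer.
Then $\eta=(m-1)/(q+m-1)$, which tends to $0$ as $q\to\infty$.
For $m=K+1$, \eqref{eq:eta} and~\eqref{eq:lower} give the first claim.

In this example, $\int\cos k\theta\dd P_{x^\pm}$ is $0$ for $0<k<m$ and $\pm(1-\eta)$ for $k=m$.
If $p$ has degree exactly $m$, then $\Delta(p)$ is $2(1-\eta)$ times the coefficient of $\cos m\theta$ in $p(1-\cos\theta)$.
That coefficient is nonzero, which gives the second claim.

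\paragraph{Part (c).}
Let $\ell=\lceil K^{11/12}\rceil$, $\Lambda=\{-\ell,\dots,\ell\}$ and $m=K+2\ell+1$.
Choose an $m$-periodic sequence of positive integers
\[
 b_t=A\,\big(1+O(m^{-2})\big)\exp\big(m^{1/3}\cos(2\pi t/m)\big),
\]
which is possible when $A$ is large.
Let $D$ be a common multiple of the numbers $b_{t-1}+b_t$, and put $|V_t|=D(b_{t-1}+b_t)$ and $N_t=D^2b_t$.
The ratios $N_t/|V_t|$ and $N_t/|V_{t+1}|$ are integers at most $D$, and every layer has at least $D$ nodes.
So the biregular graphs exist, and the resulting graph is $D$-regular.

For some constant $\kappa>0$ we have $\eta=O\big(m\exp(-\kappa m^{1/3}\ell^2/m^2)\big)$, and $m^{1/3}\ell^2/m^2\sim K^{1/6}$.
By~\eqref{eq:eta}, $\TV(\mu,\nu)\le e^{-K^{1/7}}$ for large $K$.

The numbers $u_t=\log(b_t/b_{t-1})$ satisfy $u_t=O(m^{-2/3})$ and $u_{t+1}-u_t=O(m^{-5/3})$.
Therefore
\[
 a_t^{-2}=(1+e^{-u_t})(1+e^{u_{t+1}})=4+O(m^{-4/3}).
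\]
By Weyl's inequality, the eigenvalues on each of $\mathcal H^\pm$ are within $O(m^{-4/3})$ of those for $a_t\equiv1/2$.
For fixed $\varepsilon>0$, every angular frequency in $[\varepsilon,\pi-\varepsilon]$ thus has $\varphi_m=o(1/m)$ on $\mathcal H^+$, and $\varphi_m=\pi/m-o(1/m)$ on $\mathcal H^-$.

Averaging over the signs shows that $P_{x^\pm}$ is a mixture, of total mass $1-\eta$, of the spectral measures of the unit vectors $(e_t\pm e_{t+m})/\sqrt2$.
For each fixed $k$, the quadratic form of $(I-S)^k$ at these vectors tends uniformly to $\pi^{-1}\int_0^\pi\cos^k\theta\dd\theta$, because $a_t\to1/2$ uniformly.
So both distributions tend to the uniform distribution in $\theta$, and each has mass $2\varepsilon/\pi+o(1)$ outside $[\varepsilon,\pi-\varepsilon]$.
Since $0\le\varphi_m\le\pi/m$, equation~\eqref{eq:dual} gives $\rho\ge(1-4\varepsilon/\pi-o(1))\,\pi/m$.
As $\varepsilon$ is arbitrary and $m/K\to1$, the claim follows. \qed

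\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

On a finite graph, the walk has transition matrix $e^{-tL}$.
We write $\PP_j,\E_j$ for the walk on $G_j$ started at a uniform node, and $\PP,\E$ for the walk on the local limit.

\paragraph{Part (a).}
The Laplace transform of $P^L_{x_j}$ is
\[
 Z_j(t)=\frac1{n_j}\langle x_j,e^{-tL}x_j\rangle=\E_j\big[x_j(X_0)\,x_j(X_t)\big].
\]
Assume first that $|x_j|\le M$.
Given the root, the probability of $\{\tau_K\le t\}$ and the expectation of $x(X_0)x(X_t)\mathbf 1_{\tau_K>t}$ are bounded continuous functions of the $K$-ball.
Indeed, both are computed from the exponential of the principal submatrix of $-tL$ on the nodes within $K-1$ hops.
With $Z(t)=\E[x(X_0)x(X_t)]$, local convergence therefore gives
\[
 \limsup_j|Z_j(t)-Z(t)|\le2M^2\,\PP(\tau_K\le t).
\]
By stochastic completeness, the right side tends to $0$ as $K\to\infty$.
The function $Z$ is continuous at $0$ by dominated convergence.

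In general, clip $x_j$ to $[-M,M]$, obtaining a signal $x_j^M$ with transform $Z_j^M$.
The clipped sequence converges locally, and
\[
 |Z_j(t)-Z^M_j(t)|\le2\|x_j\|_2\,\|x_j-x_j^M\|_2/n_j .
\]
By uniform integrability, this tends to $0$ as $M\to\infty$, uniformly in $j$ and $t$.
So $Z_j$ converges on $[0,\infty)$ to a function that is continuous at $0$ and determined by the local limit.
By the continuity theorem for Laplace transforms~\cite[XIII.1]{Feller}, these conditions imply weak convergence of the measures.

\paragraph{Part (b).}
Choose $t$ and $\varepsilon>0$ with $\PP(\sup_K\tau_K<t)\ge2\varepsilon$.
On this event the walk makes infinitely many jumps before time $t$, so the degrees along its path are almost surely unbounded.
Hence for each $D$ there is a $K$ such that, with probability greater than $\varepsilon$, the walk visits a node of degree greater than $D$ before time $\min\{t,\tau_K\}$.
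Given the root, the probability of this event is a lower semicontinuous function of the $K$-ball.
This is because a degree greater than $D$ remains so under small changes of the weights, and the hitting probability of a fixed set is continuous in the weights.
By the portmanteau theorem, the same lower bound holds on $G_j$ for large $j$.

A diagonal argument now gives $D_j\to\infty$ such that the sets $H_j=\{v:\deg(v)>D_j\}$ satisfy
\[
 \PP_j(\text{the walk visits $H_j$ by time $t$})\ge\varepsilon
\]
for all large $j$.
The largest degree within $K$ hops of the root is a continuous function of the $(K+1)$-ball, so its laws are tight.
Thus, for every $K$, the fraction of nodes within $K$ hops of $H_j$ tends to $0$.

Consider two sequences.
The first consists of two disjoint copies of $G_j$, with signal $+1$ on one and $-1$ on the other.
The second is obtained by identifying the two copies of the subgraph induced by $H_j$, and setting the signal to $0$ there.
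Both converge locally to the limit of $G_j$, carrying a constant signal with an independent uniform sign.

For the first sequence, $Z_j(t)=1$.
For the second, the signal is odd under the exchange of the two copies.
On odd signals the Laplacian acts as the principal submatrix of $L$ outside $H_j$, which corresponds to the walk on $G_j$ killed on $H_j$.
So
\[
 Z_j(t)=\frac{2n_j}{2n_j-|H_j|}\,\PP_j(\text{the walk avoids $H_j$ up to time $t$})\le1-\varepsilon+o(1).
\]
Alternating between the two sequences proves the claim.

\paragraph{Part (c).}
The uniform distribution is stationary for the walk on $G_j$.
If the average degrees are at most $\bar D$, the expected number of jumps by time $t$ is thus at most $t\bar D$.
Hence $\PP_j(\tau_K\le t)\le t\bar D/K$.
This bound passes to the limit and gives stochastic completeness.

For the second assertion, choose an integer $s\ge2$ such that $b=s^2-1$ exceeds $s^{1+\gamma}$.
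Start with the complete $b$-ary tree of height $j$, with its leaves at height $0$.
Form $G_j$ by replacing each vertex of height $\ell$ by $s^\ell$ nodes, and each edge by a complete bipartite graph.
The fraction of nodes at height $\ell$ is at most $(s/b)^\ell$, and it tends to $(1-s/b)(s/b)^\ell$ as $j\to\infty$.
The $K$-ball at such a node does not depend on $j$ once $j\ge\ell+K$, so $G_j$ converges locally.
Degrees at height $\ell$ are at most $2s^{\ell+1}$, so the average of $\deg^\gamma$ is bounded.

In the limit, the height of the walk moves from $\ell\ge1$ upward at rate $s^{\ell+1}$ and downward at rate $bs^{\ell-1}$, and from $0$ upward at rate $s$.
Away from $0$, each jump is upward with probability $s^2/(2s^2-1)>1/2$.
The sequence of heights therefore tends to infinity, and the expected number of visits to each height is bounded by a constant.
A visit to height $\ell$ has mean duration at most $s^{-\ell-1}$, so the total duration of all visits has finite mean.
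Thus the limit is not stochastically complete, and (b) applies.
The construction in (b) at most doubles the degrees and the number of nodes, so the average of $\deg^\gamma$ remains bounded. \qed

\begin{thebibliography}{99}

\bibitem{RGBS} T.~M. Roddenberry, F.~Gama, R.~G. Baraniuk, and S.~Segarra, ``On local distributions in graph signal processing,'' arXiv:2202.10649, version of February 2022.

\bibitem{BS} I.~Benjamini and O.~Schramm, ``Recurrence of distributional limits of finite planar graphs,'' \emph{Electron. J. Probab.}, vol.~6, 2001.

\bibitem{Bordenave} C.~Bordenave, ``Spectrum of random graphs,'' lecture notes, 2016.

\bibitem{KV} W.~Kong and G.~Valiant, ``Spectrum estimation from samples,'' \emph{Ann. Statist.}, vol.~45, 2017.

\bibitem{CKSV} D.~Cohen-Steiner, W.~Kong, C.~Sohler, and G.~Valiant, ``Approximating the spectrum of a graph,'' arXiv:1712.01725, 2017.

\bibitem{JMSS} Y.~Jin, C.~Musco, A.~Sidford, and A.~V. Singh, ``Moments, random walks, and limits for spectrum approximation,'' in \emph{Proc. COLT}, 2023.

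\bibitem{MMRS} C.~Musco, C.~Musco, L.~Rosenblatt, and A.~V. Singh, ``Sharper bounds for Chebyshev moment matching, with applications,'' arXiv:2408.12385, 2024.

\bibitem{YY} K.~Yacoubou Djima and K.~M. Yim, ``Power spectrum signatures of graphs,'' arXiv:2503.09660, 2025.

\bibitem{BV} \'A.~Backhausz and B.~Vir\'ag, ``Spectral measures of factor of i.i.d. processes on vertex-transitive graphs,'' arXiv:1505.07412, 2015.

\bibitem{Szegedy} M.~Szegedy, ``Quantum speed-up of Markov chain based algorithms,'' in \emph{Proc. FOCS}, 2004.

\bibitem{Vaidyanathan} P.~P. Vaidyanathan, \emph{Multirate Systems and Filter Banks}. Prentice Hall, 1993.

\bibitem{Haah} J.~Haah, ``Product decomposition of periodic functions in quantum signal processing,'' \emph{Quantum}, vol.~3, 2019.

\bibitem{Aaronson} S.~Aaronson, ``Quantum computing and hidden variables,'' \emph{Phys. Rev. A}, vol.~71, 2005.

\bibitem{AST} S.~Apers, A.~Sarlette, and F.~Ticozzi, ``Simulation of quantum walks and fast mixing with classical processes,'' arXiv:1712.01609, 2017.

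\bibitem{AMF} M.~G. Andrade, F.~Marquezino, and D.~R. Figueiredo, ``On the equivalence between quantum and random walks on finite graphs,'' arXiv:1912.06256, 2019.

\bibitem{AL} D.~Aldous and R.~Lyons, ``Processes on unimodular random networks,'' \emph{Electron. J. Probab.}, vol.~12, pp.~1454--1508, 2007.

\bibitem{KMW} M.~Keller, F.~M\"unch, and R.~K. Wojciechowski, ``Neumann semigroup, subgraph convergence, form uniqueness, stochastic completeness and the Feller property,'' arXiv:2310.14927, 2023.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society, 1975.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\end{thebibliography}

\end{document}
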